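\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mat}[1]{\ensuremath{\bm{\mathrm{#1}}}}
\newcommand{\xv}{\mat{x}}
\newcommand{\yv}{\mat{y}}
\newcommand{\uv}{\mat{u}}
\newcommand{\vv}{\mat{v}}
\newcommand{\wv}{\mat{w}}
\newcommand{\pv}{\mat{p}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The gain of binary adaptive embeddings:\\ a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary adaptive embedding keeps $m$ bits from a pool of $M$, chosen to suit a reference signal, and compares signals by Hamming distance. We show that the best such embedding multiplies the sub-Gaussian exponent of sign random projections by $\sqrt{\log(M/m)}$, up to a power of $\log\log(M/m)$. For large pools, the optimal code length for $N$ signals and distortion $\delta$ is $\Theta(\delta^{-1}+\delta^{-3}\log N/\log(M/m))$. The lower bounds hold for arbitrary hash functions and selection rules.
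\end{abstract}

\section{Introduction}

Retrieval and classification systems compare each incoming signal with many stored ones. Binary embeddings make this cheap by reducing every comparison to a count of differing bits. Sign random projections \cite{charikar} preserve the angles among $N$ signals within $\delta$ using $O(\delta^{-2}\log N)$ bits, the rate of the Johnson--Lindenstrauss lemma \cite{jl}, and Yi et al.\ \cite{ycp} proved that no oblivious embedding does better. One can instead compute a pool of $M$ hash values and let a reference signal choose which $m$ of them to compare \cite{jegou,pham}. Valsesia and Magli \cite{vm} analyzed the choice of the $m$ projections of largest magnitude. Their embedding separates weakly correlated signals much better, but their concentration bound again leads to $O(\delta^{-2}\log N)$ bits. The closest limit we know is due to Balasubramanian et al.\ \cite{bbk}, who build on the communication bound of Hadar et al.\ \cite{hlps}. With $L=\log_2(M/m)$, they show that selection can reduce the mean-squared error by at most a factor of order $L$ in high dimension. They attain this factor with a reader that chooses a second batch of bits after seeing a first one.

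In this paper we ask how much can be gained when, as in \cite{vm}, the reference alone chooses the bits and only the Hamming distance is kept. We give an embedding whose Hamming distance is an unbiased estimate of the angle and which beats the Johnson--Lindenstrauss rate by a factor $\sqrt L$. Our main result is a lower bound for every embedding of this kind, whatever the pool. It caps the gain in the sub-Gaussian exponent at $O(\sqrt{L\log L})$, and it shows that our code length is optimal up to a constant when $L\ge\delta^{-2}\ln(1/\delta)$. Counting information cannot give this bound, since other ways of using $m$ selected bits violate it. The proof uses instead that a Hamming distance is both an integer and a sum. Finally, using a recent counterexample to the Gopalan--Servedio conjecture \cite{openai}, we show that the optimal gain does exceed $\sqrt L$ by a power of $\log L$.

\section{Proposed method and its limits}

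\subsection{Preliminaries}

Signals are unit vectors in $\mathbb{R}^n$. For a reference $\uv$ and a test signal $\vv$ we write $\rho=\uv^T\vv$ and $\theta=\frac1\pi\cos^{-1}\rho$. We assume $M\ge 2m$, so that $L\ge1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{definition}\label{def:embedding}
A binary adaptive embedding consists of functions $h_1,\dots,h_M$ from the sphere to $\{0,1\}$, and of a rule that assigns to each reference $\uv$ distinct locations $l_1,\dots,l_m$ and a code $\pv\in\{0,1\}^m$. The distance from $\uv$ to $\vv$ is
\[
d_H=\frac1m\sum_{i=1}^m p_i\oplus h_{l_i}(\vv).
\]
A decoder is a function $\hat\rho=g(\uv,d_H)$. All these maps are measurable and may depend on a common random seed.
\end{definition}

The embedding of \cite{vm} is a special case. The decoder may use the projections of $\uv$, which enter the expected distance computed there, and it need not be monotone.

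\begin{definition}
An embedding has gain $G$ on an interval $I$ if some decoder satisfies
\[
\Pb\left(|\hat\rho-\rho|>\delta\right)\le 2e^{-Gm\delta^2}
\]
for all $\delta>0$ and all pairs of signals with $\rho\in I$.
\end{definition}

Since $\rho=\cos\pi\theta$, an error $\delta$ on $\theta$ gives an error at most $\pi\delta$ on $\rho$. Sign random projections thus have constant gain on $[-1,1]$. We use the Hoeffding, Bernstein and Berry--Esseen inequalities and the basic properties of sub-Gaussian variables as found in \cite[Ch.~2]{vershynin}.

\subsection{Proposed staircase embedding}

Let $\sigma_j(\vv)\in\{0,1\}$, $j=1,2,\dots$, be independent sign random projections. The mismatches $e_j=\sigma_j(\uv)\oplus\sigma_j(\vv)$ are i.i.d.\ with mean $\theta$ \cite{charikar}. We call a bit \emph{local} if it is a Boolean function $f$ of at most $L$ mismatches, where $f$ and the indices may depend on the seed.

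Any sum of $m$ local bits equals $m\,d_H$ for some adaptive embedding. Indeed, for each bit let $\bm\sigma$ list the projections involved, and place in the pool the at most $2^L$ functions $\vv\mapsto f(\wv\oplus\bm\sigma(\vv))$, one for each binary pattern $\wv$. The reference selects $\wv=\bm\sigma(\uv)$ and sets its own bit to $0$. Such tables are familiar from product quantization \cite{pq}.

Let $\ell=\lfloor L\rfloor$, and let $X_1,\dots,X_m$ be the averages of $m$ disjoint blocks of $\ell$ mismatches. Draw independent thresholds $a_i$, uniform on $[\frac{i-1}m,\frac im]$. The \emph{staircase embedding} consists of the local bits
\[
B_i=\one[X_i>a_i],\qquad i=1,\dots,m.
\]
It is a unary code for $\theta$ (compare \cite{gim}), dithered, with each digit computed from fresh projections. As in \cite{vm}, the reference code is the embedding of $\uv$ itself. The first theorem exploits the fact that only the digits whose thresholds lie near $\theta$ fluctuate.

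\begin{theorem}\label{thm:stair}
The staircase embedding has $\Ex[d_H]=\theta$ and, for $\delta\ge 12/m$,
\begin{equation}\label{eq:stair}
\Pb\left(|d_H-\theta|>\delta\right)\le 2e^{-cm(\delta^2\sqrt L+\delta^3L)}.
\end{equation}
If $m\ge\sqrt L$, the bound $2e^{-cm\delta^2\sqrt L}$ holds for all $\delta>0$, so the embedding has gain $c\sqrt L$ on $[-1,1]$.
\end{theorem}

\begin{proof}
We have $\Ex[d_H]=\int_0^1\Pb(X_1>a)\,da=\theta$. Put $\bar B_i=\one[\theta>a_i]$ and $x_i=|a_i-\theta|$. Then $|\sum_i\bar B_i-m\theta|\le1$, and Hoeffding's inequality gives $\Pb(B_i\ne\bar B_i\mid a_i)\le e^{-2\ell x_i^2}$.

Suppose first that $12/m\le\delta\le 8/\sqrt\ell$. All but at most one of the $\bar B_i$ are almost surely constant, so
\[
\sum_i\mathrm{Var}(B_i)\le 1+m\int_{\mathbb R}e^{-2\ell x^2}dx\le\frac{3m}{\sqrt\ell}.
\]
Bernstein's inequality bounds the probability by $2e^{-m\delta^2\sqrt\ell/12}$. This gives \eqref{eq:stair}, because $\delta^3\ell\le8\delta^2\sqrt\ell$.

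Now let $\delta>8/\sqrt\ell$ and $\delta\ge12/m$. A deviation larger than $\delta$ needs more than $m\delta-1$ indices with $B_i\neq\bar B_i$. At most $m\delta/4+2$ indices have $x_i\le\delta/8$. Hence at least $m\delta/2$ of the independent indicators $E_i=\one[B_i\ne\bar B_i,\ x_i>\delta/8]$ equal one. For $\lambda=\ell\delta^2/64$ we have $\Ex e^{\lambda E_i}\le1+\Ex e^{-\ell x_i^2}$. The probability is therefore at most
\[
\exp\left(-m\ell\delta^3/128+m\sqrt{\pi/\ell}\right)\le e^{-m\ell\delta^3/256},
\]
which again gives \eqref{eq:stair}.

Finally, if $m\ge\sqrt L$ and $\delta<12/m$, then $m\delta^2\sqrt L\le144$ and the last claim is trivial for small $c$.
\end{proof}

\subsection{Lower bound for arbitrary pools}

We now turn to a general embedding. We will build a polynomial of the Hamming distance whose expectation is tiny on one interval of correlations and large just beside it, and then show that an expectation cannot change so abruptly. This follows the spirit of the polynomial method for small error probabilities \cite{bcwz}. The required smoothness comes from hypercontractivity and H\"older's inequality, a combination also used for communication protocols in \cite{gr}.

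We write $\Ex_t$ for the expectation over standard Gaussian vectors $\xv,\yv\in\mathbb R^n$ whose coordinate pairs are i.i.d.\ with correlation $t$.

\begin{lemma}\label{lem:analytic}
Let $a_1,\dots,a_R$ and $b_1,\dots,b_R$ be real functions on $\mathbb R^n$ with $\sum_j|a_j|\le A$ and $|b_j|\le1$ everywhere. Let $0\le t_0\le\frac12$. Then $F(t)=\Ex_t\sum_ja_j(\xv)b_j(\yv)$ extends analytically to the complex disc $|t-t_0|<\frac12$, where
\begin{equation}\label{eq:growth}
|F(t)|\le A\,R^{4|t-t_0|^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $a^{(i)}$ be the Hermite component of degree $i$ of a function $a$. For real $\zeta\in(-1,1)$,
\[
\Ex_\zeta[a_j(\xv)b_j(\yv)]=\sum_{i\ge0}\zeta^i\langle a_j^{(i)},b_j^{(i)}\rangle,
\]
and the series is analytic on $|\zeta|<1$. Nelson's inequality \cite{nelson} states that $\sum_i|\zeta|^{2i}\|a^{(i)}\|_2^2\le\|a\|_p^2$ for $p=1+|\zeta|^2$. By Cauchy--Schwarz, the series has modulus at most $\|a_j\|_p$. H\"older's inequality then gives
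\begin{equation}\label{eq:zero}
|F(\zeta)|\le R^{1-1/p}\Big(\Ex\sum_j|a_j|^p\Big)^{1/p}\le AR^{|\zeta|^2}.
\end{equation}

To move the center, write $\xv=\sqrt{t_0}\,\wv+\sqrt{1-t_0}\,\xv'$ and $\yv=\sqrt{t_0}\,\wv+\sqrt{1-t_0}\,\yv'$. Here $\xv',\yv'$ have correlation $\zeta=(t-t_0)/(1-t_0)$, and $\wv$ is an independent standard Gaussian vector. Apply \eqref{eq:zero} for each fixed $\wv$, note that $|\zeta|\le2|t-t_0|$, and average. An average of uniformly bounded analytic functions is analytic.
\end{proof}

The next theorem is our main result.

\begin{theorem}\label{thm:lower}
Let $0<r\le\frac12$, $0<\delta\le r/100$, $0<\eta\le\frac18$ and $n\ge C\delta^{-2}\ln(1/\eta)$. Suppose that a binary adaptive embedding and a decoder satisfy $\Pb(|\hat\rho-\rho|>\delta)\le\eta$ for all pairs with $\rho\in[0,r]$. Then
\begin{equation}\label{eq:lower}
m\ge c\,\frac r\delta\left(1+\frac{\ln(1/\eta)}{\delta^2L+\ln(r/\delta)}\right).
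\end{equation}
\end{theorem}

\begin{proof}
Take $\uv=\xv/\|\xv\|$ and $\vv=\yv/\|\yv\|$, independent of the seed. Bernstein's inequality for $\|\xv\|^2$, $\|\yv\|^2$ and $\xv^T\yv$ gives $\Pb_t(|\rho-t|>\delta)\le6e^{-cn\delta^2}\le\eta$. Thus
\begin{equation}\label{eq:acc}
\Pb_t(|\hat\rho-t|>2\delta)\le2\eta\qquad\text{for }t\in[\delta,r-\delta].
\end{equation}
The joint law of $\uv$ and the seed does not depend on $t$. Let $Z=m\,d_H\in\{0,\dots,m\}$.

\emph{A window with few values of $Z$.} Consider the centers $t_0=7j\delta$ for $1\le j\le\lfloor r/(7\delta)\rfloor-1$. There are at least $r/(9\delta)$ of them. For each one define
\[
D=\{z\in\{0,\dots,m\}:|g(\uv,z/m)-t_0|\le3\delta\}.
\]
These sets depend only on $\uv$ and the seed, and they are disjoint. We can therefore fix a center with $\Ex|D|\le18m\delta/r$. By \eqref{eq:acc}, $D$ is nonempty with probability at least $\frac34$, so
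\begin{equation}\label{eq:count}
m\ge r/(24\delta).
\end{equation}
Put $k=\lfloor36m\delta/r\rfloor$. Then $k\ge1$, $k\ge18m\delta/r$ and $2k\le m$. Markov's inequality gives $\Pb(|D|\le k)\ge\frac12$.

\emph{The polynomial.} If $d=|D|\le k$, let
\[
P(z)=\Big(\frac{2^d}{d!}\prod_{a\in D}(z-a)\Big)^2,
\]
and otherwise let $P=0$. In the first case $P(z)\ge1$ at every \emph{integer} $z\notin D$, because the $i$-th nearest element of $D$ is at distance at least $i/2$ from $z$.

Let $\chi_l(\vv)=(-1)^{h_l(\vv)}$. Each factor
\[
Z-a=\frac m2-a-\frac12\sum_{i=1}^m(-1)^{p_i}\chi_{l_i}(\vv)
\]
is affine in the $\chi_l$, with coefficients whose absolute values sum to at most $m$. Expanding the product and using $\chi_l^2=1$ gives
\[
P(Z)=\sum_{T\subset\{1,\dots,M\},\,|T|\le2k}a_T(\uv)\prod_{l\in T}\chi_l(\vv).
\]
Since $(2m)^d/d!$ increases with $d\le k$, we have
\[
\sum_T|a_T(\uv)|\le(2em/k)^{2k}\le A:=(r/\delta)^{2k}.
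\]
The number of sets $T$ is
\[
R\le\big(eM/(2k)\big)^{2k}\le(2^Lr/\delta)^{2k}.
\]
We apply Lemma \ref{lem:analytic} for each seed and average. It follows that $F(t)=\Ex_t[P(Z)]$ is analytic on $|t-t_0|<\frac12$ and satisfies \eqref{eq:growth}.

\emph{Values of $F$ on the real line.} For $|t-t_0|\le\delta$, \eqref{eq:acc} shows that $Z\in D$ except with probability $2\eta$. Since $0\le P(Z)\le A$, we get $|F(t)|\le2\eta A$. At $t_1=t_0+5.05\delta$, it shows that $Z\notin D$ except with probability $2\eta$. Hence $F(t_1)\ge\frac12-2\eta\ge\frac14$.

\emph{Three circles.} The function $H(w)=F\big(t_0+\frac\delta2(w+w^{-1})\big)$ is analytic on $1\le|w|\le100$, where the argument of $F$ stays within $51\delta<\frac12$ of $t_0$. The circle $|w|=1$ corresponds to $[t_0-\delta,t_0+\delta]$, and $H(10)=F(t_1)$. Hadamard's three-circles theorem yields
\begin{align*}
\tfrac1{16}\le|H(10)|^2&\le\max_{|w|=1}|H|\cdot\max_{|w|=100}|H|\\
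&\le2\eta A^2R^{4(51\delta)^2}.
\end{align*}
Taking logarithms, $\ln(1/\eta)\le Ck(\delta^2L+\ln(r/\delta))$. Together with $k\le36m\delta/r$ and \eqref{eq:count}, this proves \eqref{eq:lower}.
\end{proof}

Balancing the two terms of the denominator in \eqref{eq:lower} bounds the gain.

\begin{theorem}\label{thm:gain}
Let $L^{-1/2}\le r\le\frac12$, $m\ge\sqrt L$ and $n\ge CmL$. The gain of any binary adaptive embedding on $[0,r]$ satisfies
\[
G\le\frac Cr\sqrt{L\ln(2r^2L)}.
\]
In particular, for $L\ge4$ the gain on $[-1,1]$ is at most $C\sqrt{L\ln L}$.
\end{theorem}

\begin{proof}
Let $\Lambda=\ln(2r^2L)$, so that $\ln2\le\Lambda\le r^2L$. Set $\delta=\frac1{100}\sqrt{\Lambda/L}$. Then $\delta\le r/100$ and $\delta^2L+\ln(r/\delta)\le C\Lambda$.

An embedding with a given gain also has every smaller gain. It thus suffices to rule out $G=K\sqrt{L\Lambda}/r$ for one large constant $K$. Since $m\ge\sqrt L$, a large $K$ gives $Gm\delta^2\ge\ln16$. Then $\eta=2e^{-Gm\delta^2}$ is at most $\frac18$, and $\ln(1/\eta)\ge Gm\delta^2/2$. Moreover $\delta^{-2}\ln(1/\eta)\le KmL$, so the dimension is large enough for Theorem \ref{thm:lower}. That theorem gives $Gm\delta^2\le Cm\delta\Lambda/r$. Hence $K$ is at most a constant independent of $K$, which is false for large $K$.
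\end{proof}

As a remark, \eqref{eq:lower} fails as soon as the bits may carry weights. The average of $O(1+\delta^{-2}L^{-1}\ln(1/\eta))$ of the $X_i$ is within $\delta/2$ of $\theta$ with probability $1-\eta$. It is enough to read $O(\log(1/\delta))$ binary digits of each $X_i$, and these digits are local bits. For $r=\frac12$ and $L\ge\delta^{-2}\ln(1/\delta)$, this beats \eqref{eq:lower} by a factor of order $\delta^{-1}/\log(1/\delta)$.

\subsection{Beyond the square root}

One may suspect that the logarithm in Theorem \ref{thm:gain} is an artifact of the proof. We show that at least a power of it is needed. The degree of a Boolean function is the degree of its real multilinear polynomial. The following statement, which refutes a conjecture of Gopalan and Servedio, is a special case of the main theorem of the preprint \cite{openai}. We use it only in this subsection.

\emph{There is a nonconstant $f:\{-1,1\}^{k_0}\to\{-1,1\}$ whose linear coefficients satisfy $\sum_i\hat f(\{i\})>\sqrt{\deg f}$.}

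We first turn $f$ into a test for the bias of a coin, by recursive amplification in the style of \cite{valiant}. A majority vote would need degree of order $k^2$ for the same guarantee.

\begin{lemma}\label{lem:amp}
There is $\alpha\in(1,2)$ with the following property. For every integer $k\ge2$ there is a random Boolean function $\Psi$, with at most $Ck^C$ inputs and degree at most $Ck^\alpha$, such that
\[
\Pb(\Psi\ne\mathrm{sign}\,t)\le Ce^{-k|t|}
\]
whenever the inputs are i.i.d.\ signs with mean $t\neq0$.
\end{lemma}

\begin{proof}
Let $d=\deg f$. We have $d\ge2$, since a Boolean function of degree one is a signed coordinate. Choose $\lambda$ with $\sqrt d<\lambda<\min\{d,\sum_i\hat f(\{i\})\}$ and let $\alpha=\ln d/\ln\lambda$.

A gate maps $\xv$ to $\xi f(\xi\xv)$, where $\xi$ is a fresh uniform sign. On i.i.d.\ inputs of mean $t$, its output has mean $\psi(t)$, where $\psi$ is an odd polynomial with $\psi'(0)=\sum_i\hat f(\{i\})>\lambda$. Fix $\epsilon\in(0,1)$ such that $\psi(t)\ge\lambda t$ on $[0,\epsilon]$. A full tree of gates of depth $i$ has $k_0^i$ inputs and degree at most $d^i$. Its mean is $t_i$, where $t_0=t$ and $t_{i+1}=\psi(t_i)$.

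Let $j=\lceil\log_\lambda k\rceil$. For $i=0,\dots,j$, average $n_i=\lceil8\epsilon^{-2}\lambda^{j-i+1}\rceil$ trees of depth $i$ on disjoint inputs. Let $\Psi$ be the sign of the first average that exceeds $\epsilon/2$ in absolute value, or $1$ if there is none. It is a multilinear polynomial in the outputs of the trees. As $\lambda<d$, its degree is at most $\sum_in_id^i\le Cd^j\le Ck^\alpha$. It has $\sum_in_ik_0^i\le Ck^C$ inputs.

We treat $t>0$, the other case being the same. The bound is trivial unless $kt>1$. Let $i^*$ be the first index with $t_{i^*}>\epsilon$. Then $t_0,\dots,t_{i^*}$ are positive and $\lambda^{i^*-1}t\le1$. This gives $i^*\le j$ and $\lambda^{j-i^*+1}\ge kt$. An error requires some average with $i\le i^*$ to fall at least $\epsilon/2$ below its mean. By Hoeffding's inequality this has probability at most
\[
\sum_{i\le i^*}e^{-\lambda^{j-i+1}}\le\sum_{h\ge0}e^{-\lambda^hkt}\le Ce^{-kt}.\qedhere
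\]
\end{proof}

The function $\Psi$ is a signed sum of many monomials, so we cannot afford one copy of it for each step of the staircase. The next construction shares each copy among many steps.

\begin{theorem}\label{thm:log}
There is $\gamma>0$ such that, for all $m\ge L\ge C$ and all $n$, some binary adaptive embedding has gain $c\sqrt L(\ln L)^\gamma$ on $[-1,1]$.
\end{theorem}

\begin{proof}
For a large constant $C_0$, set
\[
k=\big\lfloor\tfrac12\sqrt{\ln L}\big\rfloor,\quad b=\big\lfloor\sqrt{L/(C_0k^\alpha)}\big\rfloor,\quad s=kb.
\]
For large $L$ we have $k\le e^{k^2}\le b$ and $2s\le L$. Also $s\ge c\sqrt L(\ln L)^\gamma$ with $\gamma=(2-\alpha)/4$. We first assume $\theta\in[\frac14,\frac34]$ and build an integer $Z$ close to $s\theta$.

\emph{Construction.} Split the steps $1,\dots,s$ into the $k$ residue classes modulo $k$. Each class uses its own mismatches and its own copy of $\Psi$, written with inputs and output in $\{0,1\}$. In a given class, let $X$ be an average of $4kb^2$ mismatches, and let $a^*$ be the step of the class nearest to $sX$. Give the value $1$ to the steps of the class below $a^*$, and $0$ to those above it. Give $a^*$ the value of $\Psi$ on the inputs $\one[X_j>a^*/s]$, where each $X_j$ averages $b^2$ fresh mismatches. Let $Z$ be the sum of all $s$ values.

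\emph{Locality.} By M\"obius inversion, a monomial of degree $i$ has an integer coefficient in $\Psi$, of absolute value at most $2^i$. These absolute values sum to at most $(Ck^C)^{Ck^\alpha}\le e^{k^2}\le b$. We repeat each monomial according to its coefficient, and complement it if the coefficient is negative. Up to an offset known from the seed, $Z$ is then a sum of at most $s+kb=2s$ bits. Each depends on at most $4kb^2+Ck^\alpha b^2\le L$ mismatches, so it is local.

\emph{Accuracy.} Call a step $a$ wrong if its value differs from $\one[a\le s\theta]$. In class $i$, let $E_i$ indicate that $a^*$ is wrong, and let $N_i$ count the other wrong steps. Then
\[
|Z-s\theta|\le1+\sum_iN_i+\sum_iE_i .
\]
If $N_i\ge j\ge1$, then $|sX-s\theta|\ge(j-\frac12)k$. Hoeffding's inequality gives $\Pb(N_i\ge j)\le2e^{-2kj^2}$. By Cauchy--Schwarz and independence,
\[
\Ex\,e^{(\sum_iN_i)^2}\le\prod_i\Ex\,e^{kN_i^2}\le(1+4e^{-k})^k\le C.
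\]

Let $\Delta_i\le k$ be the distance from $s\theta$ to class $i$, so that $|a^*-s\theta|\ge\Delta_i$. Given $X$, the inputs of $\Psi$ are i.i.d. By the Berry--Esseen inequality, each equals $\one[a^*\le s\theta]$ with probability at least $\frac12+c\Delta_i/k-C/b$. Since $k\le b$, Lemma \ref{lem:amp} gives $\Pb(E_i=1)\le Ce^{-c\Delta_i}$, the bound being trivial when $c\Delta_i/k\le C/b$. The $\Delta_i$ are distances to distinct integers, so the $h$-th smallest is at least $(h-1)/2$. A union bound over the sets of $j$ classes gives
\[
\Pb\Big(\sum_iE_i\ge j\Big)\le e^{-cj(j-1)/8}\prod_i\big(1+Ce^{-c\Delta_i/2}\big),
\]
and the product is bounded. Thus $Z-s\theta$ is sub-Gaussian with an absolute constant. In particular, the polynomial $\mu(\theta)=\Ex Z$ satisfies $|\mu(\theta)-s\theta|\le C$ on $[\frac14,\frac34]$.

\emph{Making the mean invertible.} Now let $\theta\in[0,1]$. Draw $\beta$ uniformly from $[\frac14,\frac12]$ as part of the seed. Keep each mismatch with probability $\frac14$, and otherwise replace it with a seed bit of mean $4\beta/3$. This preserves locality. Given $\beta$, the new bits are i.i.d.\ with mean $\theta/4+\beta\in[\frac14,\frac34]$. Build $Z$ from them and set $V=Z-s\beta$. Then $V-s\theta/4$ is sub-Gaussian with an absolute constant. The mean $\nu(\theta)=\Ex V$ equals $4\int_{1/4}^{1/2}\mu(\theta/4+\beta)\,d\beta-3s/8$, so
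\[
\nu'(\theta)=\mu\big(\tfrac\theta4+\tfrac12\big)-\mu\big(\tfrac\theta4+\tfrac14\big)\ge s/8.
\]
Use $\lfloor m/(2s)\rfloor\ge m/(4s)$ independent copies and pad with constant bits. The decoder recovers the average of the copies of $V$ from $d_H$ and the seed. It clips this average to the range of $\nu$ and applies $\nu^{-1}$. The result is farther than $\delta$ from $\theta$ with probability at most $2e^{-c(m/s)(s\delta)^2}$, so the gain is $cs$.
\end{proof}

Unlike the staircase, this embedding uses the freedom in Definition \ref{def:embedding} to choose a reference code other than the embedding of $\uv$.

\section{Applications}

\subsection{Low-contrast search}

In a low-contrast problem the correlations of interest lie in a short interval $[0,r]$. The projections selected in \cite{vm} have magnitude of order $\sqrt L$. The expected distance computed there thus has slope of order $\sqrt L$ near $\rho=0$, which corresponds to a gain of order $L$, and it flattens once $\rho\gg L^{-1/2}$. Theorem \ref{thm:gain} shows that no choice of pool avoids this: a gain of order $L$ on $[0,r]$ forces $r=O(L^{-1/2})$. For wider intervals, the following theorem matches Theorem \ref{thm:gain} up to the factor $\sqrt{\ln(2r^2L)}$.

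\begin{theorem}
If $CL^{-1/2}\le r\le\frac12$ and $m\ge\sqrt L$, some binary adaptive embedding has gain $c\sqrt L/r$ on $[0,r]$.
\end{theorem}

\begin{proof}
Build a staircase with block length $\ell$ and $m'=\lfloor m/(2r)\rfloor$ steps, and keep only the $m$ central ones. As $m\ge8$, their threshold cells cover an interval $J\supset[\frac12-\frac{3r}4,\frac12+\frac{3r}4]$. For $\rho\in[0,r]$ we have $\theta\in[\frac12-\frac r2,\frac12]$.

By Theorem \ref{thm:stair}, the centered sum of all $m'$ bits is sub-Gaussian with variance proxy $Cm'/\sqrt L$. Deleting independent centered terms cannot increase a moment generating function. The same bound therefore holds for the sum $Z$ of the retained bits.

We have $\Ex Z=m'\,\Ex|J\cap[0,X_1)|$. Differentiating the binomial expectation gives, with $Y\sim\mathrm{Bin}(\ell-1,\theta)$,
\[
\frac{d}{d\theta}\Ex Z\ge m'\,\Pb\left(\big[\tfrac Y\ell,\tfrac{Y+1}\ell\big]\subset J\right)\ge\frac{m'}2,
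\]
by Chebyshev's inequality. Clipping $Z$ and inverting its mean estimates $\theta$ with tail $2e^{-cm'\sqrt L\delta^2}$, and $m'\ge m/(4r)$.
\end{proof}

\subsection{Large databases and multiclass classifiers}

In both experiments of \cite{vm}, many references share one pool: the entries of a database, or the weight vectors of a classifier. A large pool is then affordable, because it is evaluated only once for each test signal. In this regime our bounds meet.

\begin{corollary}
Let $\delta\le10^{-3}$, $N\ge8$ and $n\ge C\delta^{-2}\ln N$. Fix an integer $L\ge\delta^{-2}\ln(1/\delta)$ and let $M=2^Lm$. We require that, for every set of $N$ signals, with probability at least $1-1/N$, all ordered pairs satisfy $|d_H-\theta|\le\delta$. The least $m$ for which this is possible is
\[
m=\Theta\left(\frac1\delta+\frac{\ln N}{\delta^3L}\right).
\]
\end{corollary}

\begin{proof}
For the upper bound, make \eqref{eq:stair} at most $N^{-3}$ and take a union bound. For the lower bound, apply Theorem \ref{thm:lower} with $\hat\rho=\cos\pi d_H$, accuracy $\pi\delta$, $r=\frac12$ and $\eta=1/N$.
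\end{proof}

For example, with $M/m\approx\sqrt N$ and $N$ large, $\Theta(\delta^{-3})$ bit comparisons per reference are necessary and sufficient, independently of $N$. The saving is in comparisons and not in storage, since the locations of the staircase take about $mL$ bits. This is why it does not conflict with \cite{ycp}.

\section{Conclusions}

For arbitrary pools and selection rules, and $m\ge L$, the optimal gain of a binary adaptive embedding in high dimension lies between $c\sqrt L(\log L)^\gamma$ and $C\sqrt{L\log L}$. For large pools we also found the optimal code length up to a constant. Two questions are left open. One is the exact power of $\log L$. The other concerns guarantees made only in mean square, or only at a single accuracy $\delta\ll L^{-1/2}$. Our bounds do not meet there, because Theorem \ref{thm:gain} uses the tail at a larger deviation.

\end{document}
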